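# Scheduling Coflow DAGs by First Fit: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage job consists of coflows that must be sent through a switch in an order constrained by a directed acyclic graph (DAG). Shafiee and Ghaderi showed that the total weighted completion time of such jobs, with release times, can be approximated within $O(\mu\log m/\log\log m)$. Here $m$ is the number of servers and $\mu$ is the largest number of coflows in a job. We give a short, self-contained proof that uses no linear program, duality, randomization, grouping of jobs, or matching theorem. It yields the deterministic ratio $4H+1$, where $H\le\mu$ is the largest number of coflows on a directed path. Chen earlier obtained $O(H)$ through linear programming. In a separate argument, we obtain a randomized algorithm with expected ratio $O(\sqrt{\mu}\log m/\log\log m)$ for all DAGs, which also implies Shafiee and Ghaderi's guarantee for rooted trees.

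## I. Introduction

Data-parallel applications alternate between computing on servers and exchanging data among them. The flows of one exchange form a *coflow* [2], which is finished only when all of them are. A job usually contains several coflows, and some cannot start until others finish. A scheduler must therefore share the network among the jobs while respecting a dependency graph inside each one.

Write $g(m)=\log m/\log\log m$, read as $1$ for $m<16$. The main theorem of Shafiee and Ghaderi [1, Theorem 5] gives a polynomial-time, combinatorial $O(\mu g(m))$-approximation for total weighted completion time, with arbitrary DAGs and release times. We derive it from two counting facts:

- If each of two ports is busy in fewer than $L$ slots, then any $2L$ slots include one in which both are free.
- The slot numbers of $L$ packets that share a port sum to at least $L^2/2$.

### A. Related Work

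Tian et al. [3] gave an $O(m)$-approximation. The proof in [1] orders the jobs by a primal–dual algorithm and groups them geometrically. Within each group it merges randomly delayed Birkhoff–von Neumann schedules, and it bounds their collisions by an exponential moment. For rooted trees, [1] also obtains the ratio $O(\sqrt\mu\,g(m)g(m\mu))$.

The closest work is by Chen, who proved the ratio $O(H)$ by list scheduling, in the more general setting of parallel switches. In [4] the list comes from solving a linear program (LP) with exponentially many constraints. In [5] it comes from a primal–dual algorithm with separate steps for release times and port loads. The $O(H)$ bound, and the plan of ordering the jobs and then scheduling greedily, are thus already in [4], [5].

Our tools are also known. The ordering rule is that of Mastrolilli et al. [6] for concurrent open shop, applied to coflows in [7], [8]. We analyze it by the local-ratio method of Bar-Yehuda and Even [10], which Mestre [11] used for completion times in data migration. The first counting fact is the greedy edge-coloring argument, used for coflows in [8], [9]. The second is the standard single-machine inequality behind the LPs above. Section V uses the random delays of [12], [13], following their application to coflows in [1].

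### B. Main Contributions

1. We prove the main theorem of [1], with ratio $4H+1$, by one counting argument and one induction (Theorem 1). The simplification over [1], [4], [5] is that the job order can ignore both release times and dependencies. Its analysis then needs no LP.
2. To cover the rooted-tree results of [1] as well, we prove an expected ratio of $O(\sqrt\mu\,g(m))$ for arbitrary DAGs (Theorem 2). We are not aware of an earlier proof of this bound. Theorem 1 does not depend on it.

## II. Model and Problem Statement

We use the model of [1].

*Network Model:* The network is an $m\times m$ switch. We call its $m$ senders and $m$ receivers *ports*. Time consists of slots $t=1,2,\dots$, where slot $t$ ends at time $t$.

*Job Model:* There are $n$ jobs. Job $j$ has a rational weight $w_j>0$, an integer release time $\rho_j\ge0$, and a DAG on $\mu_j\ge1$ coflows. A coflow is a nonempty set of flows. A flow is a positive number of packets, given in binary, from one sender to one receiver. Let $\mu=\max_j\mu_j$, and let $H\le\mu$ be the largest number of coflows on a directed path.

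*Scheduling Constraints:* Each packet is assigned one slot, in which it occupies both of its ports. A port serves at most one packet per slot. Job $j$ may use only slots after $\rho_j$. A coflow may use only slots after all its predecessors have finished.

*Optimization Objective:* Let $C_j$ be the last slot used by job $j$. We minimize $\sum_jw_jC_j$ and denote its optimum by $\mathrm{OPT}$. We also consider the makespan $\max_jC_j$.

## III. Definitions and Preliminaries

**Definition 1 (Load and Prefix Load).** Let $d_i^j$ be the number of packets of job $j$ that use port $i$. When the jobs are indexed in a chosen order, the *prefix load* of job $j$ is
$$D_j=\max_i\sum_{k\le j}d_i^k .$$

The next definition is needed only for Theorem 2.

**Definition 2 (Size and Critical Path).** The *size* of a coflow is the largest number of its packets at one port. Let $T_j$ be the largest total size of the coflows on a directed path of job $j$, and let $\Delta_j=\max_id_i^j$.

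Every feasible schedule, with completion times $C_j^*$, satisfies
$$C_j^*\ge\max\{\rho_j,\Delta_j,T_j\},\qquad \max_jC_j^*\ge D_n. \tag{1}$$
This holds because packets at one port use distinct slots and coflows on one path run one after another.

## IV. Total Weighted Completion Time Minimization

### A. Job Ordering

The order is built from the back, using a working copy of the weights.

> **Algorithm 1: Job Ordering [6]**
>
> 1. Let $i$ be a port that maximizes $\sum_jd_i^j$.
> 2. Let $\lambda$ be the largest number such that $w'_j=w_j-\lambda d_i^j\ge0$ for every job $j$.
> 3. Put last a job $k$ with $d_i^k>0$ and $w'_k=0$.
> 4. Delete $k$ and order the other jobs, if any, recursively with weights $w'$.

### B. FF (First Fit)

> **Algorithm 2: FF**
>
> Take the jobs in the given order, and the coflows of each job in topological order. For coflow $c$ of job $j$:
>
> 1. Let $r_c$ be the maximum of $\rho_j$ and the finishing times of the predecessors of $c$.
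> 2. Flow by flow, put each packet of $c$ in the earliest slot after $r_c$ in which both of its ports are free.

A packet is never moved once it is placed. The schedule is feasible by construction.

### C. Performance Guarantee of FF

**Theorem 1.** *For arbitrary DAGs, weights and release times, Algorithm 1 followed by FF runs in deterministic polynomial time and gives*
$$\sum_jw_jC_j\le(4H+1)\,\mathrm{OPT}.$$
*The makespan of the same schedule is at most $2H+1$ times the optimal makespan.*

Since $H\le\mu$, this implies the main theorem of [1] and its makespan counterpart [1, Theorems 5 and 2]. The proof is in Section VII-A.

## V. Extending the Rooted-Tree Bound to General DAGs

### A. RDM (Rounds, Delay and Merge)

When $H$ is large, the following algorithm has a better guarantee. It uses the same job order.

> **Algorithm 3: RDM**
>
> 1. Index the jobs by Algorithm 1.
> 2. Schedule each job $j$ alone from time $0$, in consecutive rounds. Call a coflow *small* if its size is at most $\theta_j=\sqrt{\Delta_jT_j/\mu_j}$, and *ready* if it is unfinished and its predecessors are finished. If some ready coflow is small, the next round sends just that coflow by FF. Otherwise it sends all ready coflows together by FF. Let $\ell_j$ be the length of this schedule.
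> 3. Let $X_j=\rho_j+\ell_j+D_j$. Delay the schedule of job $j$ by an independent uniform integer in $[X_j,2X_j)$, and superimpose the delayed schedules. Let $\alpha_t$ be the largest number of packets at one port in slot $t$, or $1$ if the slot is empty.
> 4. Cut time into *pieces* wherever a flow starts or stops transmitting. On each piece, $\alpha_t$ has a constant value $\alpha$. Starting from time $0$, replace each piece of length $l$ by a block of $2\alpha l$ slots. In that block, send the packets of the piece by FF, treating them as one coflow.

### B. Performance Guarantee of RDM

**Theorem 2.** *For arbitrary DAGs, weights and release times, RDM returns a feasible schedule in polynomial time. Its expected total weighted completion time and its expected makespan are each within a factor $O(\sqrt\mu\,g(m))$ of the corresponding optimum.*

The proof is in Section VII-B. For either objective, Markov's inequality shows that the best of $k$ independent runs is within twice this bound with probability at least $1-2^{-k}$. Theorem 2 therefore implies the bounds for multiple rooted trees [1, Theorem 4 and Corollary 1]. The bound for one tree [1, Theorem 3] follows from Lemma 4 below and (1).

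## VI. Discussion on Approximation Results

In [1], [4], [5], the bound on a completion time involves the release times of *earlier* jobs or coflows in the order. The order must then take release times into account. This costs an additional family of LP constraints and, in the primal–dual proofs, a second kind of step with its own analysis.

Under FF, the bound for job $j$ depends only on how many slots the earlier jobs occupy, wherever those slots lie. The only release time that appears is $\rho_j$, and $\sum_jw_j\rho_j\le\mathrm{OPT}$ in every order. The order needs to control prefix loads alone.

Shafiee and Ghaderi [1, Section VIII] ask for better bounds for general DAGs. They also exhibit single jobs with optimal makespan $\Omega(\sqrt{\mu_j}(\Delta_j+T_j))$. Lemma 4 shows that this gap is the largest possible, up to a constant factor.

## VII. Proofs of Main Results

### A. Proofs Related to FF

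**Lemma 1.** *For any job order, FF gives $C_j\le\rho_j+2HD_j$.*

*Proof.* When a packet of a coflow $c$ of job $j$ is placed, only packets of jobs $1,\dots,j$ are present. Each of its two ports is therefore busy in fewer than $D_j$ slots, so both are free in one of the $2D_j$ slots after $r_c$. Hence $c$ finishes by $r_c+2D_j$. By induction on $h$, if every path ending at $c$ has at most $h$ coflows, then $c$ finishes by $\rho_j+2hD_j$. ∎

**Lemma 2.** *For any nonnegative weights, the order from Algorithm 1 satisfies*
$$\sum_jw_jD_j\le2\sum_jw_jC_j^* \tag{2}$$
*for the completion times $C_j^*$ of every feasible schedule.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Take $i$, $\lambda$ and $w'$ from Algorithm 1. Since $w_j=w_j'+\lambda d_i^j$ and $\lambda\ge0$, it suffices to prove (2) for the weights $w_j'$ and for the weights $d_i^j$.

Under $w'$ the last job has weight zero. Deleting it leaves the schedule feasible and the other prefix loads unchanged. So (2) for $w'$ is the induction hypothesis.

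For the weights $d_i^j$, let $L=\sum_jd_i^j$. Every $D_j$ is at most $L$, by the choice of $i$. In the feasible schedule, the $L$ packets at port $i$ use distinct slots, each no later than the completion of its job. Thus
$$\sum_jd_i^jD_j\le L^2\le2(1+2+\dots+L)\le2\sum_jd_i^jC_j^*. \qquad ∎$$

**Lemma 3.** *Algorithms 1 and 2 run in time polynomial in the binary input length.*

*Proof.* Algorithm 1 has $n$ stages. Each multiplies a common denominator of the weights by one load $d_i^k$ and increases no weight, so all numbers have polynomial length.

For FF, cut the time axis at $0$, at the release times, and at the finishing times of the flows placed so far. Inductively, each resulting interval carries the same flows in all its slots. The next flow becomes available at a cut point $r_c$. From there it fills, left to right, whole intervals in which both its ports are free, and then an initial part of one more. One scan therefore places the flow, and one new cut restores the invariant. With $F$ flows there are at most $n+F+1$ intervals. ∎

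*Proof of Theorem 1.* Lemmas 1 and 2, together with $\rho_j\le C_j^*$, give
$$\sum_jw_jC_j\le\sum_jw_j\rho_j+2H\sum_jw_jD_j\le(1+4H)\,\mathrm{OPT}.$$
Lemma 1 also bounds the makespan by $\max_j\rho_j+2HD_n$. By (1), this is at most $1+2H$ times the optimal makespan. Lemma 3 gives the running time. ∎

### B. Proofs Related to RDM

We use the following case of Lemma 1: FF sends packets that have no dependencies, and at most $x$ of which use any one port, within $2x$ slots.

**Lemma 4.** *Step 2 of RDM gives $\ell_j\le4\sqrt{\mu_j\Delta_jT_j}$.*

*Proof.* At most $\mu_j$ rounds send a small coflow, and each lasts at most $2\theta_j$ slots. Call the other rounds *large*, and let $q$ be their number. Each lasts at most $2\Delta_j$ slots, since ready coflows do not depend on one another.

Consider a coflow sent in large round $b+1$. At the start of large round $b$ it was unfinished and not ready. Following predecessors that were unfinished at that time, we reach a coflow that was ready, and was therefore sent in large round $b$. Repeating this from the last large round gives a directed path containing a coflow from each large round. These coflows have size greater than $\theta_j$, so $q\le T_j/\theta_j$. Hence
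$$\ell_j\le2\mu_j\theta_j+2\Delta_jT_j/\theta_j=4\sqrt{\mu_j\Delta_jT_j}. \qquad ∎$$

**Lemma 5.** *In Step 3, $\mathbb E[\alpha_t]=O(g(m))$, uniformly in $t$.*

*Proof.* Fix a slot $t$ and a port $i$. Each job puts at most one packet there, independently of the other jobs. Let $p_j$ be the probability that job $j$ does so. Then $p_j=0$ unless $X_j<t<3X_j$, in which case $p_j\le d_i^j/X_j\le3d_i^j/t$. If $k$ is the last job with $p_k>0$, then $D_k\le X_k<t$, and so
$$\sum_jp_j\le 3D_k/t\le3.$$
If there is no such job, the sum is zero.

A union bound over sets of $b$ jobs shows that port $i$ has at least $b$ packets with probability at most $(\sum_jp_j)^b/b!\le3^b/b!$. Let $a\ge5$ be the least integer with $a!\ge2m\cdot3^a$. Since $a!\ge(a/e)^a$, we have $a=O(g(m))$. A union bound over the $2m$ ports now gives
$$\mathbb E[\alpha_t]\le a+\sum_{b>a}2m\frac{3^b}{b!}\le a+\sum_{b>a}2^{-(b-a)}=a+1. \qquad ∎$$

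*Proof of Theorem 2.* We first check feasibility. A piece has at most $\alpha l$ packets at any port, so its packets fit in its block. The same flows are active in every slot of a piece. Two dependent coflows therefore never share a piece, and Step 4 preserves their order. No block starts earlier than its piece, and job $j$ is delayed by at least $\rho_j$, so release times are respected.

There are at most $\mu_j$ rounds for job $j$. By the proof of Lemma 3, each round contributes polynomially many cut points. Thus there are polynomially many pieces, and RDM runs in polynomial time.

Every piece containing a packet of job $j$ ends by time $3X_j$, so $C_j\le2\sum_{t\le3X_j}\alpha_t$. The $X_j$ are deterministic, and Lemma 5 gives
$$\mathbb E[C_j]=O(g(m))\,X_j,\qquad \mathbb E\big[\max_jC_j\big]=O(g(m))\max_jX_j.$$
By Lemma 4 and (1), $X_j\le(1+4\sqrt\mu)\,C_j^*+D_j$ for every feasible schedule. Lemma 2 then gives $\sum_jw_jX_j\le(3+4\sqrt\mu)\,\mathrm{OPT}$. By (1), $\max_jX_j$ is at most $2+4\sqrt\mu$ times the optimal makespan. Both claims follow. ∎

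## VIII. Conclusion

The approximation theorem for coflow DAGs follows from placing packets by first fit, in a job order that depends only on weights and port loads. With random delays, the same order gives an expected ratio of $O(\sqrt\mu\,g(m))$ for every DAG. Improving the dependence on $\mu$ below $\sqrt\mu$, while keeping a polylogarithmic dependence on $m$, would require a stronger lower bound than port load and critical path.

## References

[1] M. Shafiee and J. Ghaderi, "Scheduling coflows with dependency graph," arXiv:2012.11702, 2020.

[2] M. Chowdhury and I. Stoica, "Coflow: A networking abstraction for cluster applications," in *Proc. ACM HotNets*, 2012.

[3] B. Tian, C. Tian, H. Dai, and B. Wang, "Scheduling coflows of multi-stage jobs to minimize the total weighted job completion time," in *Proc. IEEE INFOCOM*, 2018.

[4] C.-Y. Chen, "Scheduling coflows with precedence constraints for minimizing the total weighted completion time in identical parallel networks," arXiv:2205.02474, 2022.

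[5] C.-Y. Chen, "Efficient approximation algorithms for scheduling coflows with precedence constraints in identical parallel networks to minimize weighted completion time," arXiv:2307.04107, 2023.

[6] M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson, and N. A. Uhan, "Minimizing the sum of weighted completion times in a concurrent open shop," *Operations Research Letters*, vol. 38, pp. 390–395, 2010.

[7] S. Ahmadi, S. Khuller, M. Purohit, and S. Yang, "On scheduling coflows," in *Proc. IPCO*, 2017.

[8] S. Agarwal, S. Rajakrishnan, A. Narayan, R. Agarwal, D. Shmoys, and A. Vahdat, "Sincronia: Near-optimal network design for coflows," in *Proc. ACM SIGCOMM*, 2018.

[9] M. Shafiee and J. Ghaderi, "An improved bound for minimizing the total weighted completion time of coflows in datacenters," *IEEE/ACM Transactions on Networking*, vol. 26, no. 4, pp. 1674–1687, 2018.

[10] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Annals of Discrete Mathematics*, vol. 25, pp. 27–45, 1985.

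[11] J. Mestre, "Adaptive local ratio," *SIAM Journal on Computing*, vol. 39, no. 7, 2010.

[12] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, no. 2, 1994.

[13] D. B. Shmoys, C. Stein, and J. Wein, "Improved approximation algorithms for shop scheduling problems," *SIAM Journal on Computing*, vol. 23, no. 3, 1994.
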